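# ONE PREDICTED COORDINATE IDENTIFIES MULTIOME REPRESENTATIONS ACROSS DONORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Contrastive learning within donors gives each donor its own coordinate system. The identification theorem for MINUET reconciles these systems through a shared prediction head, but requires the rank of the head to equal the dimension $k$ of the representation. We show that rank one suffices. Under boundedness and density conditions, the contrastive, prediction, mean and covariance objectives determine the representation up to one rigid motion per component of the donor graph, provided that the head and the covariances are observable in the sense of control theory. This condition holds generically, and it is necessary when the covariate groups partition the donors into sets of at least two. We also determine the worst-case stability for every rank $r$. At excess loss $\xi$ and spectral gap $\lambda$, the square of the mean error has order $\xi^{2/3}\log^2(1/\xi)/\lambda$ for $r=1$, order $\xi\log(1/\xi)/\lambda$ for $r=2<k$, and order $\xi/\lambda$ otherwise. For $r<k$, the mean squared error has the additional term $\xi^{r/(r+2)}$. Explicit designs attain all these rates, including the logarithms.

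## 1 INTRODUCTION

A multiome study records two assays from each cell, in many donors. Matching the assays within each donor lets a model learn cell states without being rewarded for recognizing the donor. It also leaves the orientation of each donor undetermined. This paper asks how much shared supervision is needed to fix these orientations.

MINUET (Anonymous, 2026) supplies the supervision through a linear head $P$ that predicts a target common to all donors. Its main theorem places the representation near $P^+S$, where $S$ is the target, up to one shift per component of a donor graph. The squared error is at most a constant times the loss divided by the spectral gap. The proof inverts the head, so the target needs at least $k$ coordinates and must specify the entire within-donor representation. The contrastive loss and the covariance penalty, although both are trained, play no part in the guarantee. If the head loses one dimension of rank, the theorem no longer applies.

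We remove the rank requirement by using all four objectives. The contrastive loss fixes the directions of the cells up to one orthogonal map per donor. A single predicted coordinate then fixes their norms and one axis of that map. Covariance matching extends agreement on this axis to all the others, and mean matching aligns the shifts. Each step is quantitative, with constants independent of the number of donors (Theorem 3.1). The result also covers graphs weighted by donor similarity, an extension raised by Anonymous (2026).

Matching constructions show that the rates cannot be improved (Theorem 3.2). For $k\ge3$ they give three thresholds. Rank one is needed for identification, rank three for the linear rate in the squared mean error, and rank $k$ for the linear rate in the mean squared error. At full rank, and with no added hypothesis, we also tighten the original bound (Proposition 3.2).

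## 2 RELATED WORK

**Identifiability within one population.** Contrastive objectives identify representations up to linear, orthogonal or blockwise maps (Roeder et al., 2021; Zimmermann et al., 2021; Daunhawer et al., 2023). Approximate versions are known (Nelson et al., 2026). In particular, Gupta et al. (2026) show that nearly equal cross-modal scores force a near-isometry shared by both modalities. Our Lemma A.1 follows their route from linear to orthogonal maps, starting from excess InfoNCE loss. A cosine loss does not constrain norms (see, e.g., Ahnouch & Elaachak, 2026). Applied donor by donor, these results leave an orthogonal map for each donor and a norm for each cell. We study how to remove both.

**Alignment across populations.** Syrota et al. (2026) show that unpaired alignment is identifiable exactly when the data distribution has no isometric symmetry, and that this holds generically. They match whole distributions and prove consistency without a rate. Shrestha et al. (2026) obtain identifiability by adding a single alignment to distribution matching. Covariance alignment (Sun & Saenko, 2016) and conditional alignment over a graph of batches (McCarter, 2026) are practical relatives of the penalties used here. We match only two moments, and decide whether they suffice with the test of Hautus (1969), in the quantitative form of Eising (1984).

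**Stability on graphs.** Spectral quantities govern synchronization (Singer, 2011), registration of point clouds with known correspondences (Chaudhury et al., 2015), and fixed-effect estimation (Jochmans & Weidner, 2019). The closest result is Theorem A.1 of Anonymous (2026), from which we take the objectives, the donor graph and the use of its Poincaré inequality. Our contribution is the analysis of heads with a kernel, with matching upper and lower rates.

## 3 FROM ONE PREDICTED COORDINATE TO THE WHOLE REPRESENTATION

A cell has assays $X^{\mathrm R},X^{\mathrm A}$, donor $D$, covariate group $C$ and target $T$. A *block* is a donor–group pair. A model consists of two encoders into $\mathbb R^k$ and a head $P$. Its excess loss $\mathcal E$ adds four terms: the excess within-donor InfoNCE loss, the excess prediction loss, and the discrepancies $B_Z$ and $V_Z$ between the means and the trace-normalized covariances of compared blocks. We compare a model with a reference model whose head $P_*$ has rank $r\ge1$. The reference may be a ground truth or a second fit. Section A contains the definitions and proofs.

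**Covariance matching spreads the information in the head.** Suppose two donors differ by an orthogonal map $O$ that neither the head nor their common covariance $\Sigma$ detects. Then $P_*O=P_*$ and $O\Sigma=\Sigma O$, so
$$P_*\Sigma^jO=P_*\Sigma^j\qquad\text{for all }j\ge0 .$$
If the rows of these matrices span $\mathbb R^k$, then $O=I$. This spanning condition is observability. We measure it by
$$\gamma^2=\min_{\text{blocks }K}\ \min_{s\in\mathbb R,\ |x|=1}\Big\{|(\Sigma^*_K-sI)x|^2+|P_*x|^2\Big\},\tag{1}$$
where $\Sigma_K^*$ is the normalized covariance of the reference in block $K$. Thus $\gamma>0$ exactly when no eigenvector of any $\Sigma_K^*$ lies in $\ker P_*$. By the Hautus test, this is equivalent to the spanning condition. For any $P_*\neq0$, it therefore fails only on a proper algebraic set of covariances.

**Every nonzero rank gives stable identification.** Let $\operatorname{dist}_1$ and $\operatorname{dist}_2$ be the mean and root-mean-square errors between the two models, after the best rigid motion on each component of the donor graph. Let $\lambda$ be the spectral gap of that graph. Define the following rates for $0<\xi\le1$.

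| Rank | $\varphi_r(\xi)$ | $\psi_r(\xi)$ |
|---|---|---|
| $r=1$ | $\xi^{2/3}\log^2(e/\xi)$ | $\xi^{1/3}$ |
| $r=2<k$ | $\xi\log(e/\xi)$ | $\xi^{1/2}$ |
| $3\le r<k$ | $\xi$ | $\xi^{r/(r+2)}$ |
| $r=k$ | $\xi$ | $\xi$ |

**Theorem 3.1** (Identification at every rank, informal). *Suppose that both models are bounded, that the reference is nondegenerate with directions spread over the sphere, and that $\gamma>0$. Then $\mathcal E\lesssim\operatorname{dist}_2^2+\mathcal E_*$, and whenever $\mathcal E+\mathcal E_*\le\xi\le1$,*
$$\operatorname{dist}_1^2\lesssim\frac{\varphi_r(\xi)}{\gamma^2\lambda},\qquad \operatorname{dist}_2^2\lesssim\psi_r(\xi)+\frac{\varphi_r(\xi)}{\gamma^2\lambda}.\tag{2}$$

Theorem A.1 is the precise statement. The encoders may be nonlinear, the two heads may differ, and the target may be noisy. The remaining ambiguity is unavoidable, since shifting a component and applying to it an orthogonal map that fixes the head preserves all four objectives. If $P=P_*$ has rank $k$, that map must be the identity, and we recover identification up to shifts at rate $\xi/\lambda$.

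**Cells near the kernel of the head set the rates.** A fraction of order $\delta^r$ of the cells point within angle $\delta$ of $\ker P_*$. Changing their norms by a constant costs only $\delta^{r+2}$ in prediction loss, which explains $\psi_r$. Changes of norm also move block means, and the mean penalty passes these errors from donor to donor. At ranks one and two they exceed the square root of the loss, which explains $\varphi_r$.

**Theorem 3.2** (Optimality, informal). *For every rank and every $n\ge2$, there is a design with $n$ donors and $\lambda\asymp n^{-2}$ on which both bounds in (2) are attained up to constants, uniformly in $n$ and $\xi$ (Theorem A.2).*

**Observability cannot be dropped.** An eigenvector in $\ker P_*$ defines a reflection that one donor can adopt at no cost.

**Proposition 3.1** (Necessity, informal). *If each donor belongs to one group and each group has at least two donors, then a nondegenerate reference with zero excess loss is identified if and only if $\gamma>0$ (Proposition A.1).*

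**The full-rank bound can also be tightened.** In the notation of Anonymous (2026), $\varepsilon^2$ is the prediction loss, $\kappa=1/\sigma_{\min}(P)$, and $\mathcal Z$ consists of $P^+S$ plus one shift per component.

**Proposition 3.2** (Exact bound at full rank). *Under the hypotheses of Theorem A.1 of Anonymous (2026) alone,*
$$\operatorname{dist}^2(Z,\mathcal Z)\le\kappa^2\varepsilon^2+\frac1\lambda\Big[\sqrt{B_Z}+\kappa\sqrt{B_S}+\sqrt{1-\lambda}\,\kappa\varepsilon\Big]^2 .\tag{3}$$
*For every design with $\lambda<1$, every $P$ of full column rank, and all values of $\varepsilon$ and $B_Z$, equality holds for some $Z$ with $S=0$.*

The original bound has $1$ in place of $\sqrt{1-\lambda}$ and was shown to be attained at $\varepsilon=0$.

## 4 DISCUSSION

The shared target does not have to describe the representation. One coordinate can anchor it, and the pairing of assays supplies the rest.

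This conclusion uses hypotheses that the full-rank theorem does not need. The density condition makes it a statement about population losses. Its bounds are informative only when the four objectives can be nearly minimized together. The constants depend on the dimension, temperature and batch size, and we have not optimized them. The margin $\gamma$, although generically positive, can be small. For similarity graphs we analyze pairwise mean and covariance penalties. The kernel conditional-dependence penalty suggested by Anonymous (2026), and a finite-sample theory, remain open.

## A PROOFS

We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|$ for the $L^2$ norm, and $\sigma$ for the uniform probability measure on the unit sphere of $\mathbb R^k$, where $k\ge2$. There are finitely many donors and groups, and $\pi_d=\Pr(D=d)>0$. The target $T\in\mathbb R^q$ is square integrable and centered within donors.

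### A.1 Objectives and hypotheses

**Models.** For $m\in\{\mathrm R,\mathrm A\}$, the representation $Z^m\in\mathbb R^k$ is a measurable function of $(X^m,D)$. This includes encoders that do not see the donor. The head $P\in\mathbb R^{q\times k}$ satisfies $|P|=1$, which fixes the scale shared by head and encoders. With a normalization floor $\epsilon>0$, put
$$Y^m=Z^m-\mathbb E[Z^m\mid D],\qquad \rho^m=\max\{|Y^m|,\epsilon\},\qquad u^m=Y^m/\rho^m .$$
Let $Z$ and $Y$ be the averages over the two assays, and let $\mu_d=\mathbb E[Z\mid D=d]$. For the block $K=(D,C)$, put
$$z_K=\mathbb E[Z\mid K],\qquad \Sigma_K=\frac{\operatorname{Cov}(Z\mid K)}{\max\{\operatorname{tr}\operatorname{Cov}(Z\mid K),\epsilon\}} .$$
Only blocks of positive probability are considered. Stars mark quantities of the reference.

**Penalties and donor graph.** Let $(K,K')$ be an exchangeable pair of blocks, each with the law of $(D,C)$, and let $D,D'$ be their donors. Define
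$$B_Z=\tfrac12\mathbb E|z_K-z_{K'}|^2,\qquad V_Z=\tfrac12\mathbb E|\Sigma_K-\Sigma_{K'}|^2 .$$
The *group penalties* arise by drawing a group and then two independent donors from it. Then $B_Z$ is the quantity of Anonymous (2026), and $V_Z$ is their covariance penalty with blocks weighted by frequency. For donor-level covariates with a symmetric similarity in $[0,1]$, one can instead set $\Pr(D=d,D'=d')=\pi_d\pi_{d'}\operatorname{sim}(d,d')$ for $d\ne d'$ and put the remaining mass on the diagonal.

The donor graph has edge weights $\Pr(D=d,D'=d')$ and Laplacian $L$. The component of $d$ is $g(d)$. With $\Pi=\operatorname{diag}(\pi_d)$, let $\lambda\in(0,2]$ be the least positive eigenvalue of $\Pi^{-1/2}L\Pi^{-1/2}$, and set $\lambda=1$ if there are no edges. For vectors $x_d$ with $\pi$-weighted component means $\bar x_j$, the variational characterization of $\lambda$ gives
$$\lambda\,\mathbb E|x_D-\bar x_{g(D)}|^2\le\tfrac12\mathbb E|x_D-x_{D'}|^2 .\tag{4}$$

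**Excess loss.** Fix $N\ge3$ and $\tau>0$. For independent cells $(x_i,y_i)_{i\le N}$ of donor $d$, the symmetric InfoNCE loss of a score $s$ is
$$\ell_d(s)=\mathbb E\Big[-\frac{s(x_1,y_1)}\tau+\frac12\log\sum_je^{s(x_1,y_j)/\tau}+\frac12\log\sum_je^{s(x_j,y_1)/\tau}\Big].$$
A model has score $s(x,y)=\langle u^{\mathrm R}(x),u^{\mathrm A}(y)\rangle$. Let $\ell_d^{\min}$ be the infimum of $\ell_d$ over inner products of two maps into the unit ball of $\mathbb R^{2k}$. Define
$$\mathcal E_d=\ell_d(s)-\ell_d^{\min}+\frac12\sum_m\mathbb E\Big[\big|PY^m-\mathbb E[T\mid X^m,D]\big|^2\,\Big|\,D=d\Big],\qquad \mathcal E=\sum_d\pi_d\mathcal E_d+B_Z+V_Z .$$
The contrastive excess vanishes when no encoders of twice the width do better. In particular, it vanishes when the density of a donor's pairs, relative to the product of their marginals, is proportional to $e^{s/\tau}$. In that case the softmax is the exact posterior of the positive index, so $s$ is optimal among all scores (van den Oord et al., 2018).

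**Hypotheses.** Fix $M\ge1$ with $\epsilon\le1/(2M)$. A model is *bounded* if $|Y^m|\le M$ for both assays. The reference is *regular* if, for both assays and all donors and blocks:

1. $1/M\le|Y_*^m|\le M$, $|\mu_d^*|\le M$ and $\operatorname{tr}\operatorname{Cov}(Z_*\mid K)\ge1/M$;
2. $u_*^m$ has a density with respect to $\sigma$ that is at most $M$ given the block, and at least $1/M$ given the donor.

Constants in $\lesssim$ and $O(\cdot)$ depend only on $k,N,\tau,M$ and $P_*$.

**Distance.** For $Q_j\in\mathsf O(k)$ and $v_j\in\mathbb R^k$, write $(Q,v)=(Q_{g(D)},v_{g(D)})$ and
$$\operatorname{err}=\sum_m|Y^m-QY_*^m|+|\mu_D-Q\mu_D^*-v|+|PQ-P_*| .$$
Set $\operatorname{dist}_p=\min_{(Q_j,v_j)}(\mathbb E\operatorname{err}^p)^{1/p}$. Since $\operatorname{err}\ge|Z-QZ_*-v|$, this controls the joint representation as well as the head and each centered assay.

In Sections A.2–A.5 the model is bounded and the reference is regular. We put $\xi_d=\mathcal E_d+\mathcal E_d^*$.

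### A.2 Directions within a donor

**Lemma A.1.** *Fix a donor $d$ and take expectations over its cells.*

*(a) There is $Q_d\in\mathsf O(k)$ with $\sum_m\|u^m-Q_du_*^m\|^2\lesssim\xi_d$.*

*(b) For every $Q\in\mathsf O(k)$, $\ell_d(s)-\ell_d^{\min}\lesssim\mathcal E_d^*+\sum_m\|Y^m-QY_*^m\|^2$.*

*Proof. Scores.* Let $h=s-s_*$, $U^m=u^m-\mathbb Eu^m$ and $U_*^m=u_*^m-\mathbb Eu_*^m$. Under the product of the assay marginals, centering $h$ in both arguments gives
$$h^\circ=\langle U^{\mathrm R},U^{\mathrm A}\rangle-\langle U_*^{\mathrm R},U_*^{\mathrm A}\rangle .$$
Put $\zeta=\|h^\circ\|$. Along the segment from $s_*$ to $s$, each softmax weight $p_j$ is at least $e^{-2/\tau}/N$. The second derivative of $\ell_d$ along this segment is a sum of two expected softmax variances. It is therefore at least
$$\frac1{2\tau^2}\mathbb E\big[p_2p_3\{h(x_1,y_2)-h(x_1,y_3)\}^2\big]\gtrsim\|h-\mathbb E_yh\|^2\ge\zeta^2 .$$
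The midpoint $(s+s_*)/2$ is the score of the concatenated maps $(u^m,u_*^m)/\sqrt2$. This is the convexity that underlies factorized semidefinite programs (Burer & Monteiro, 2003). The midpoint thus has loss at least $\ell_d^{\min}$, and
$$\zeta^2\lesssim\ell_d(s)+\ell_d(s_*)-2\ell_d\big(\tfrac{s+s_*}2\big)\le\xi_d .$$
We may assume that $\zeta$ is below a small constant, since otherwise $Q_d=I$ proves (a).

*Linear maps.* The lower density bound gives $\operatorname{Cov}(u_*^m)\succeq I/(Mk)$, while $\operatorname{Cov}(u^m)\preceq I$. Multiplying $h^\circ$ by $U_*^{\mathrm A}(y)$ and integrating over $y$ gives
$$\|GU^{\mathrm R}-U_*^{\mathrm R}\|\lesssim\zeta,\qquad G=\operatorname{Cov}(u_*^{\mathrm A})^{-1}\,\mathbb E[U_*^{\mathrm A}(U^{\mathrm A})^\top].$$
The matrix $G$ is bounded. For a unit vector $x$,
$$|G^\top x|\ge\|\langle x,GU^{\mathrm R}\rangle\|\ge(Mk)^{-1/2}-O(\zeta),$$
so $F_{\mathrm R}=G^{-1}$ exists and is bounded. Exchanging the assays gives $F_{\mathrm A}$, and $\|U^m-F_mU_*^m\|\lesssim\zeta$ for both $m$. Substitution in $h^\circ$ yields $\|(U_*^{\mathrm R})^\top(F_{\mathrm R}^\top F_{\mathrm A}-I)U_*^{\mathrm A}\|\lesssim\zeta$ under the product measure. Hence
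$$|F_{\mathrm R}^\top F_{\mathrm A}-I|\lesssim\zeta .\tag{5}$$

*Orthogonality.* Let $a_m=\mathbb Eu^m-F_m\mathbb Eu_*^m$ and $f_m(w)=|F_mw+a_m|^2-1$. Since $|u^m|\le1$, the positive part of $f_m(u_*^m)$ is $O(|F_mu_*^m+a_m-u^m|)$. The lower density bound gives $\int(f_m)_+\,d\sigma\lesssim\zeta$. By (5),
$$\int(f_{\mathrm R}+f_{\mathrm A})\,d\sigma\ge\frac{|F_{\mathrm R}|^2+|F_{\mathrm A}|^2}k-2\ge\frac2k\operatorname{tr}(F_{\mathrm R}^\top F_{\mathrm A})-2\ge-O(\zeta).$$
Using $|f|=2f_+-f$, we obtain $\int|f_m|\,d\sigma\lesssim\zeta$. Polynomials of degree at most two on the sphere form a finite-dimensional space, so $\sup|f_m|\lesssim\zeta$. The odd part of $f_m$ gives $|F_m^\top a_m|\lesssim\zeta$, hence $|a_m|\lesssim\zeta$. The even part then gives $|F_m^\top F_m-I|\lesssim\zeta$.

Let $Q_d$ be the orthogonal polar factor of $F_{\mathrm R}$. Then $F_{\mathrm R}=Q_d+O(\zeta)$, and (5) gives $F_{\mathrm A}=Q_d+O(\zeta)$. This proves (a).

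*Converse.* Rotating the reference preserves $s_*$, so take $Q=I$. Write $u^m=(1-\alpha_m)u_*^m+n_m$ with $n_m\perp u_*^m$. Then $0\le\alpha_m\le2$ and $|n_m|^2\le|u^m-u_*^m|^2\le2\alpha_m$. Let $s^-$ be the score of the maps $(1-\alpha_m)u_*^m-n_m$, which also take values in the unit ball. We have
$$s+s^-=2(1-\alpha_{\mathrm R})(1-\alpha_{\mathrm A})s_*+2\langle n_{\mathrm R},n_{\mathrm A}\rangle .$$
Thus $|s+s^--2s_*|$, $|s-s_*|^2$ and $|s^--s_*|^2$ are all $O(\alpha_{\mathrm R}+\alpha_{\mathrm A})$ pointwise. The integrand of $\ell_d$ has bounded first and second derivatives in the scores, so Taylor expansion at $s_*$ gives
$$\ell_d(s)+\ell_d(s^-)-2\ell_d(s_*)\lesssim\mathbb E(\alpha_{\mathrm R}+\alpha_{\mathrm A}).$$
If $|Y^m|\ge\epsilon$, then $\alpha_m=\frac12|u^m-u_*^m|^2\le2M^2|Y^m-Y_*^m|^2$. Otherwise $|Y^m-Y_*^m|\ge1/(2M)$, and again $\alpha_m\lesssim|Y^m-Y_*^m|^2$. Since $\ell_d(s^-)\ge\ell_d^{\min}$, part (b) follows. ∎

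### A.3 The head seen by a donor

With $Q_d$ from Lemma A.1, put $\theta_d=|PQ_d-P_*|\le2$ and
$$e^m=\rho^mPQ_Du_*^m-\rho_*^mP_*u_*^m=(PY^m-P_*Y_*^m)-\rho^mP(u^m-Q_Du_*^m).$$
The two prediction excesses and Lemma A.1 give
$$\mathbb E[|e^m|^2\mid D=d]\lesssim\xi_d .\tag{6}$$

**Lemma A.2.** *If $r\ge2$, then $\theta_d^2\lesssim\xi_d$. If $r=1$, then $\theta_d^2\lesssim\xi_d^{2/3}$.*

*Proof.* We may assume that $\xi_d$ is below a small constant. Fix an assay, omit its index, and put $W=PQ_d$, so that $|W|=1$. Taking the exterior product with $Wu_*$ eliminates the unknown norm $\rho$:
$$\rho_*\,P_*u_*\wedge Wu_*=-e\wedge Wu_* .$$
Hence $\int|P_*w\wedge Ww|^2d\sigma\lesssim\xi_d$. The left side is a positive semidefinite quadratic form in $W$ that depends only on $P_*$. So $W$ lies within $O(\sqrt{\xi_d})$ of the null space $\mathcal N$ of this form.

*Rank at least two.* Choose a basis $x_1,\dots,x_k$ such that $y_i=P_*x_i$ are independent for $i\le r$ and zero for $i>r$. For $W_0\in\mathcal N$, polarization gives
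$$y_i\wedge W_0x_j+y_j\wedge W_0x_i=0 .$$
The cases $i=j\le r$ give $W_0x_i=\alpha_iy_i$. The cases $i<j\le r$ show that the $\alpha_i$ are equal. The cases $i\in\{1,2\}$ with $j>r$ give $W_0x_j=0$. Thus $\mathcal N=\mathbb RP_*$.

Both $W$ and $P_*$ have norm one, so $W$ is within $O(\sqrt{\xi_d})$ of $P_*$ or of $-P_*$. In the second case,
$$(\rho+\rho_*)P_*u_*=\rho(W+P_*)u_*-e$$
has $L^2$ norm $O(\sqrt{\xi_d})$. Regularity bounds the same norm below by a constant, which excludes this case.

*Rank one.* Write $P_*=yp^\top$ with unit vectors $y,p$. Now $\mathcal N=\{yz^\top:z\in\mathbb R^k\}$. For $z=W^\top y$ we obtain $|W-yz^\top|\lesssim\sqrt{\xi_d}$ and $|z|=1-O(\sqrt{\xi_d})$. Let $\vartheta\in[0,\pi]$ be the angle between $z$ and $p$. On the event $\langle p,u_*\rangle>0>\langle z,u_*\rangle$,
$$|e|\ge|\rho\langle z,u_*\rangle-\rho_*\langle p,u_*\rangle|\ge\langle p,u_*\rangle/M .$$
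Polar coordinates in a plane containing $p$ and $z$ give
$$\xi_d\gtrsim\int_{\langle p,w\rangle>0>\langle z,w\rangle}\langle p,w\rangle^2d\sigma=\frac1{\pi k}\int_0^\vartheta\sin^2\phi\,d\phi\gtrsim\vartheta^3 .$$
Therefore $\theta_d\lesssim\vartheta+\sqrt{\xi_d}\lesssim\xi_d^{1/3}$. ∎

### A.4 Norms and block moments

Put $R=\sum_m|Y^m-Q_DY_*^m|$ and $a_K=\mathbb E[R\mid K]$. Only the block averages $a_K$ enter the penalties, and they can be much smaller in mean square than $R$.

**Lemma A.3.** *If $\sum_d\pi_d\xi_d\le\xi$ with $0<\xi\le1$, then*
$$\mathbb ER^2\lesssim\psi_r(\xi),\qquad\mathbb Ea_K^2+\mathbb E\theta_D^2\lesssim\varphi_r(\xi).$$

*Proof.* Let $\Theta=\mathbb E\theta_D^2$. By Lemma A.2 and Jensen's inequality, $\Theta\lesssim\xi$ for $r\ge2$ and $\Theta\lesssim\xi^{2/3}$ for $r=1$. Fix an assay and omit its index. Then
$$|Y-Q_DY_*|\le M|u-Q_Du_*|+|\rho-\rho_*| .$$
The first term has second moment $O(\xi)$, so it remains to bound the second. With $t=|P_*u_*|\le1$, the identity $e=(\rho-\rho_*)P_*u_*+\rho(PQ_D-P_*)u_*$ gives
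$$t\,|\rho-\rho_*|\le|e|+M\theta_D .$$
If $r=k$, then $t$ is bounded below and (6) finishes the proof.

Let $r<k$. We truncate at a level $\delta\in(0,1]$, as in margin arguments for classification (Tsybakov, 2004):
$$|\rho-\rho_*|\le M\mathbf 1_{t\le\delta}+(|e|+M\theta_D)\,t^{-1}\mathbf 1_{t>\delta}.\tag{7}$$
The projection of $\sigma$ on an $r$-dimensional subspace has density proportional to $(1-|x|^2)^{(k-r-2)/2}$. The upper density bound therefore gives $\Pr(t\le x\mid K)\lesssim x^r$. For $p=1,2$,
$$J_p:=\max_K\mathbb E[t^{-p}\mathbf 1_{t>\delta}\mid K]\lesssim1+\int_\delta^1x^{r-p-1}dx .$$
From (6), (7) and the conditional Cauchy–Schwarz inequality,
$$\mathbb E|\rho-\rho_*|^2\lesssim\delta^r+\xi\delta^{-2}+\Theta J_2,\qquad 
\mathbb E\big(\mathbb E[|\rho-\rho_*|\mid K]\big)^2\lesssim\delta^{2r}+\xi J_2+\Theta J_1^2 .$$
Take $\delta=\xi^{1/(r+2)}$. For $r=1$ we have $J_1\lesssim\log(e/\xi)$ and $J_2\lesssim\xi^{-1/3}$. For $r=2$ we have $J_1\lesssim1$ and $J_2\lesssim\log(e/\xi)$. For $r\ge3$ both are bounded. In each case the two right sides are $O(\psi_r(\xi))$ and $O(\varphi_r(\xi))$. ∎

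**Lemma A.4.** *For every block $K$ of donor $d$ and every $Q\in\mathsf O(k)$,*
$$|z_K-Qz_K^*-(\mu_d-Q\mu_d^*)|+|\Sigma_K-Q\Sigma_K^*Q^\top|\lesssim\mathbb E[|Y-QY_*|\mid K],$$
*where $Y$ and $Y_*$ are the averages over the two assays.*

*Proof.* The first term equals $|\mathbb E[Y-QY_*\mid K]|$. Let $\Gamma$ and $\Gamma'$ be the covariances of $Y$ and $QY_*$ in the block. Boundedness gives $|\Gamma-\Gamma'|\le4M\,\mathbb E[|Y-QY_*|\mid K]$. Their normalizers satisfy $c\ge|\Gamma|$, $c'\ge1/M$ and $|c-c'|\le\sqrt k\,|\Gamma-\Gamma'|$. Hence
$$\Big|\frac\Gamma c-\frac{\Gamma'}{c'}\Big|\le\frac{|c-c'|+|\Gamma-\Gamma'|}{c'}\lesssim|\Gamma-\Gamma'| .\qquad∎$$

### A.5 Identification across donors

**Theorem A.1** (Identification at every rank). *Let the reference be regular, with a head of rank $r\ge1$ and $\gamma>0$. Every bounded model satisfies $\mathcal E\lesssim\operatorname{dist}_2^2+\mathcal E_*$. If $\mathcal E+\mathcal E_*\le\xi$ with $0<\xi\le1$, then*
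$$\operatorname{dist}_1^2\lesssim\frac{\varphi_r(\xi)}{\gamma^2\lambda},\qquad\operatorname{dist}_2^2\lesssim\psi_r(\xi)+\frac{\varphi_r(\xi)}{\gamma^2\lambda}.$$
*In particular, if $\mathcal E_*=0$, then $\mathcal E=0$ if and only if $\operatorname{dist}_2=0$.*

*Proof.* Write $\varphi=\varphi_r(\xi)\ge\xi$. Taking an eigenvector in (1) shows that $\gamma\le1$.

*Observability.* Let $\Sigma=\Sigma_K^*$ have orthonormal eigenvectors $x_i$ with eigenvalues $s_i$. For any $k\times k$ matrix $X$, we have $(\Sigma X-X\Sigma)x_i=(\Sigma-s_iI)Xx_i$. Applying (1) to each $Xx_i$ and summing gives
$$\gamma^2|X|^2\le|\Sigma X-X\Sigma|^2+|P_*X|^2 .\tag{8}$$

*Orientations across an edge.* Take $X=Q_{D'}^\top Q_D-I$, so that $|X|=|Q_D-Q_{D'}|$. The identity
$$P_*X=(P_*-PQ_{D'})Q_{D'}^\top Q_D+(PQ_D-P_*)$$
gives $|P_*X|\le\theta_D+\theta_{D'}$. By Lemma A.4,
$$|\Sigma X-X\Sigma|=|Q_D\Sigma_K^*Q_D^\top-Q_{D'}\Sigma_K^*Q_{D'}^\top|\lesssim a_K+a_{K'}+|\Sigma_K-\Sigma_{K'}|+|\Sigma_K^*-\Sigma_{K'}^*| .$$
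Insert these bounds in (8) and take expectations. Lemma A.3 and $V_Z+V_{Z_*}\le\xi$ yield
$$\mathbb E|Q_D-Q_{D'}|^2\lesssim\varphi/\gamma^2 .\tag{9}$$

*Shifts across an edge.* Put $b_d=\mu_d-Q_d\mu_d^*$. Lemma A.4 gives $z_K=b_D+Q_Dz_K^*+O(a_K)$, and $|z_K^*|\le2M$. Therefore
$$|b_D-b_{D'}|\lesssim|z_K-z_{K'}|+|z_K^*-z_{K'}^*|+|Q_D-Q_{D'}|+a_K+a_{K'},$$
and so
$$\mathbb E|b_D-b_{D'}|^2\lesssim\varphi/\gamma^2 .\tag{10}$$
The shifts are controlled by the edge estimate (9), so the spectral gap will be paid only once.

*Components.* Let $\bar Q_j$ and $\bar b_j$ be the $\pi$-weighted component means, and let $\widehat Q_j$ be an orthogonal matrix nearest to $\bar Q_j$. For $g(d)=j$, we have $|Q_d-\widehat Q_j|\le2|Q_d-\bar Q_j|$. By (4), (9) and (10),
$$\mathbb E|Q_D-\widehat Q_{g(D)}|^2+\mathbb E|b_D-\bar b_{g(D)}|^2\lesssim\frac{\varphi}{\gamma^2\lambda}.$$
With the rigid motions $(\widehat Q_j,\bar b_j)$,
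$$\operatorname{err}\lesssim R+\theta_D+|Q_D-\widehat Q_{g(D)}|+|b_D-\bar b_{g(D)}| .$$
Both upper bounds follow from Lemma A.3, since $(\mathbb ER)^2\le\mathbb Ea_K^2$ and $\gamma^2\lambda\le2$.

*Reverse bound.* Take rigid motions $(Q,v)$ that attain $\operatorname{dist}_2$. Lemma A.1(b) bounds the contrastive excess. The prediction excess is bounded using
$$|PY^m-P_*Y_*^m|\le|Y^m-QY_*^m|+M|PQ-P_*| .$$
By Lemma A.4, $z_K$ and $\Sigma_K$ differ from $Qz_K^*+v$ and $Q\Sigma_K^*Q^\top$ by $O(\mathbb E[\operatorname{err}\mid K])$. The blocks $K$ and $K'$ lie in the same component and so share $(Q,v)$. The triangle and Jensen inequalities give $B_Z+V_Z\lesssim B_{Z_*}+V_{Z_*}+\operatorname{dist}_2^2$. Adding the four terms proves the reverse bound.

The final assertion follows from the reverse bound and from letting $\xi\downarrow0$ in the upper bound. ∎

### A.6 Designs that attain the rates

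**Theorem A.2** (Matching lower bounds). *Fix $k\ge2$, $1\le r\le k$, $M=4$ and $\epsilon\le1/8$. For every $n\ge2$ there is a design with $n$ donors, group penalties and $\lambda=\sin^2(\pi/2n)$, together with a regular reference of rank $r$, with the following properties. The reference has $\mathcal E_*=0$, and its head and its margin $\gamma>0$ do not depend on $n$. For all $\xi\in(0,1]$, the suprema over bounded models with $\mathcal E\le\xi$ satisfy*
$$\sup\operatorname{dist}_1^2\gtrsim\frac{\varphi_r(\xi)}\lambda,\qquad\sup\operatorname{dist}_2^2\gtrsim\psi_r(\xi)+\frac{\varphi_r(\xi)}\lambda .$$

*Proof. Design.* Draw independently a uniform donor $D\in\{1,\dots,n\}$, a fair sign $\omega$, and a pair $(w^{\mathrm R},w^{\mathrm A})$ with density proportional to $e^{\langle w^{\mathrm R},w^{\mathrm A}\rangle/\tau}$ under $\sigma\otimes\sigma$. Set $X^{\mathrm R}=(w^{\mathrm R},\omega,D)$ and $X^{\mathrm A}=(w^{\mathrm A},D)$. Let $C=D$ if $\omega=1$, and $C=D-1$ otherwise. The donor graph is a path with weights $1/(4n)$, so $\lambda=\sin^2(\pi/2n)\ge n^{-2}$.

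*A family of models.* For functions $f,f'$ from the sphere to $[1/4,4]$, with $f'$ even, put
$$Y^{\mathrm R}=f(\omega w^{\mathrm R})\,w^{\mathrm R},\qquad Y^{\mathrm A}=f'(w^{\mathrm A})\,w^{\mathrm A},\qquad \eta=\frac12\int f(w)\,w\,d\sigma,\qquad Z^m=Y^m+2D\eta .$$
Negating $(w^{\mathrm R},w^{\mathrm A},\omega)$ preserves the law and negates both $Y^m$. So the $Y^m$ are centered within donors, all blocks have the same covariance, and $V_Z=0$. Every block of group $c$ has mean $(2c+1)\eta$, so $B_Z=0$. Since $u^m=w^m$, the density ratio of the assays within a donor is proportional to $e^{s/\tau}$, and the contrastive excess vanishes. Only prediction contributes to $\mathcal E$.

*Reference.* Let $P_*x=r^{-1/2}(x_1,\dots,x_r)$, and let $A$ be the adjacency matrix of the path $1,\dots,k$. Define
$$j(w)=\operatorname{sign}(w_1)-c_kw_1,\qquad c_k=k\int|w_1|\,d\sigma ,$$
so that $j$ is odd and $\int j(w)w\,d\sigma=0$. Take
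$$f_*'(w)=1+a\langle w,Aw\rangle,\qquad f_*=f_*'+bj ,$$
with small $a,b>0$ chosen as follows. Note that $\eta_*=0$.

By symmetry, $\mathbb E[w^{\mathrm A}\mid w^{\mathrm R}]=\beta w^{\mathrm R}$ for some $\beta\ge0$. Since $\operatorname{tr}A=0$, we have $\int\langle w,Aw\rangle ww^\top d\sigma=2A/(k(k+2))$. At $b=0$ the block covariance is therefore
$$(1+\beta)\Big(\frac I{2k}+\frac{2aA}{k(k+2)}\Big)+O(a^2).\tag{11}$$
No eigenvector of $A$ has first coordinate zero, because the eigenvalue equation would then force all coordinates to vanish. This property is open among symmetric matrices. It is preserved by nonzero scaling and by adding multiples of $I$. Hence (11) has the property for all small $a>0$. Fix such an $a$, and then $b>0$ small enough to preserve it. We also take them small enough that $f_*,f_*'\in[3/4,5/4]$ and the trace is at least $1/4$. The reference is then regular, with $\gamma>0$ independent of $n$.

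*Target.* The operator $\mathcal H\chi(w)=\mathbb E[\chi(w^{\mathrm A})\mid w^{\mathrm R}=w]$ is self-adjoint and positive semidefinite on $L^2(\sigma)$, because $e^{\langle w,w'\rangle/\tau}$ is a positive semidefinite kernel. So we can solve $(\mathrm{Id}+\mathcal H)\chi(w)=f_*'(w)P_*w$. Set
$$T=\chi(w^{\mathrm R})+\chi(w^{\mathrm A})+b\,\omega\,j(w^{\mathrm R})P_*w^{\mathrm R}.$$
Then $\mathbb E[T\mid X^m]=P_*Y_*^m$ for both assays, so $T$ is centered within donors and $\mathcal E_*=0$.

*Distances.* The graph is connected and $\mu_d^*=0$. Every model in the family therefore satisfies
$$\operatorname{dist}_2\ge\operatorname{dist}_1\ge\min_v\mathbb E|2D\eta-v|\ge\frac{n|\eta|}4\ge\frac{|\eta|}{4\sqrt\lambda},\qquad\operatorname{dist}_2^2\ge\int(f-f_*)^2d\sigma .\tag{12}$$
The last inequality holds because orthogonal maps preserve norms.

By monotonicity of the suprema, it suffices to treat small $\xi$. Below, $\delta$ is small and $t=|P_*w|$. We keep $f'=f_*'$ and $P=P_*$ unless stated otherwise. For $r<k$ we use two facts about $(w_1,\dots,w_r)$ on the ball of radius $1/2$: its density is bounded above and below, and the conditional mean of $w_i^2$ given it is at least $3/(4k)$ for each $i>r$.

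*Rank at least three, or full rank.* Take $f=f_*+\delta w_k$. Then $\mathcal E\le\delta^2$ and $|\eta|=\delta/(2k)$.

*Rank two, with $k>2$.* Take
$$f=f_*+\frac{\delta^2w_k}{4\max\{t^2,\delta^2\}} .$$
Then
$$\mathcal E\lesssim\delta^2\sigma(t\le\delta)+\delta^4\int_{t>\delta}t^{-2}d\sigma\lesssim\delta^4\log\frac1\delta,\qquad 
\eta_k\ge\frac{\delta^2}8\int_{t>\delta}\frac{w_k^2}{t^2}\,d\sigma\gtrsim\delta^2\log\frac1\delta .$$

*Rank one.* Tilt the head to $Pw=w_1\cos\delta+w_2\sin\delta$. Let $h(w)=w_1/(Pw)$ if $|w_1|>4\delta$, and $h(w)=1$ otherwise. The function $h$ is even and takes values in $[1/2,2]$. Take $f=hf_*$ and $f'=hf_*'$. The residual $PY^m-P_*Y_*^m$ vanishes where $|w_1^m|>4\delta$ and is $O(\delta)$ elsewhere. Hence $\mathcal E\lesssim\delta^3$.

On $|w_1|>4\delta$ we have $h-1=-\delta w_2/w_1+O(\delta^2/w_1^2)$. Since $hf_*'$ is even and $\int jw\,d\sigma=0$,
$$\eta_2=\frac b2\int(h-1)\,j\,w_2\,d\sigma=-\frac{b\delta}2\int_{|w_1|>4\delta}\frac{w_2^2}{|w_1|}\,d\sigma+O(\delta).$$
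Thus $|\eta|\gtrsim\delta\log(1/\delta)$.

In each of the three cases, choose $\delta$ so that the upper bound on $\mathcal E$ equals $\xi$. Then $|\eta|^2\gtrsim\varphi_r(\xi)$, and (12) gives the term $\varphi_r(\xi)/\lambda$ for both distances.

*The remaining term.* For $r<k$, take $f=f_*+\frac14\mathbf 1_{t\le\delta}$. Then $\mathcal E\lesssim\delta^{r+2}$, and (12) gives $\operatorname{dist}_2^2\gtrsim\delta^r$. This yields $\psi_r(\xi)$. For $r=k$, we already have $\psi_r\le\varphi_r/\lambda$. The larger of two terms is at least half their sum, which completes the proof. ∎

**The head and the bound on norms are both needed.** Without the prediction term, every model in this family has zero excess loss, so rank zero does not identify the representation. For $r<k$, the choice $f=f_*+\delta^{-r/2}\mathbf 1_{t\le\delta}$ has $\mathcal E\lesssim\delta^2$ and $\operatorname{dist}_2\gtrsim1$. Mean-square stability therefore fails if the norms are unrestricted.

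### A.7 Necessity of observability

**Proposition A.1.** *Use the group penalties. Suppose that each donor belongs to one group and each group has at least two donors. For a regular reference with $\mathcal E_*=0$, there is a bounded model with $\mathcal E\lesssim\gamma^2$ and $\operatorname{dist}_1\gtrsim\min_d\pi_d$.*

Together with Theorem A.1, this proves Proposition 3.1.

*Proof.* Blocks are now donors. Let donor $d$ and the pair $(s,x)$ attain (1). Since $V_{Z_*}=0$, all donors in the group of $d$ have the same normalized covariance $\Sigma$. Apply $H=I-2xx^\top$ to both centered assays of $d$, and leave the head, all donor means and all other donors unchanged.

The scores and $B_Z$ do not change. The prediction residual is at most $2M|P_*x|$. With $y=(\Sigma-sI)x$,
$$|H\Sigma H-\Sigma|=2|yx^\top-xy^\top|\le4|y| .$$
Hence $\mathcal E\lesssim\gamma^2$. Let $d'$ be another donor of the group. For any orthogonal $Q$ assigned to their component, regularity gives
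$$\mathbb E\operatorname{err}\gtrsim\pi_d|H-Q|+\pi_{d'}|I-Q|\ge2\min\{\pi_d,\pi_{d'}\}.\qquad∎$$

**The power of $\gamma$.** Put two equally weighted donors in one group, each with the reference of Section A.6 at $b=0$. Then $\lambda=1$. For $r<k$, (11) shows that $\gamma$ is positive and tends to zero as $a\downarrow0$. Proposition A.1 gives $\operatorname{dist}_1\gtrsim1$ at excess loss $O(\gamma^2)$. For $3\le r<k$, the factor $\gamma^{-2}$ in (2) therefore cannot be replaced by one of smaller order.

### A.8 The exact bound at full rank

This section assumes only group penalties, finite second moments and a head of full column rank, with no normalization of $P$. Following Anonymous (2026), put $\Delta=Z-P^+S$, $b=\mathbb E[\Delta\mid D]$ and $\Delta_w=\Delta-b$. Their quantities are
$$\varepsilon=\|P\Delta_w\|,\qquad\operatorname{dist}(Z,\mathcal Z)=\min_v\|\Delta-v_{g(D)}\| .$$
Let $E_D,E_C,E_K$ be the conditional expectations, viewed as orthogonal projections in $L^2$. Then $\sqrt{B_U}=\|(E_K-E_C)U\|$ for any random vector $U$. The proof uses the angle between functions of the donor and functions of the group, as in the theory of two projections (Halmos, 1969).

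*Proof of Proposition 3.2. Upper bound.* Subtract the component means from $\Delta$, which changes none of the quantities above. Then
$$\operatorname{dist}^2(Z,\mathcal Z)=\|\Delta_w\|^2+\|b\|^2,\qquad\|\Delta_w\|\le\kappa\varepsilon,\qquad\sqrt{B_\Delta}\le\sqrt{B_Z}+\kappa\sqrt{B_S}.$$
Assume $b\neq0$, since otherwise we are done, and put $h=b-E_Cb$. By (4), $\langle h,b\rangle=\|h\|^2\ge\lambda\|b\|^2$. Hence
$$\|E_Dh\|\ge\frac{\langle h,b\rangle}{\|b\|}\ge\sqrt\lambda\,\|h\|,\qquad\text{so}\qquad\|h-E_Dh\|\le\sqrt{1-\lambda}\,\|h\| .$$
The function $h$ lies in the range of $E_K-E_C$, and $E_D\Delta_w=0$. Therefore
$$\|h\|\sqrt{B_\Delta}\ge\langle h,\Delta\rangle=\|h\|^2+\langle h-E_Dh,\Delta_w\rangle\ge\|h\|^2-\sqrt{1-\lambda}\,\kappa\varepsilon\|h\| .$$
Dividing by $\|h\|$ and using $\|b\|^2\le\|h\|^2/\lambda$ proves (3).

*Equality.* On scalar functions of the donor, $E_D(\mathrm{Id}-E_C)$ acts as $\Pi^{-1}L$. Let $b_0$ be a unit eigenfunction for $\lambda<1$. Its component means vanish. With $h_0=b_0-E_Cb_0$, we have $E_Dh_0=\lambda b_0$ and $\|h_0\|^2=\lambda$. The function
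$$e_0=\frac{\lambda b_0-h_0}{\sqrt{\lambda(1-\lambda)}}$$
satisfies $\|e_0\|=1$, $E_De_0=0$ and $(E_K-E_C)e_0=-\sqrt{(1-\lambda)/\lambda}\,h_0$.

Given $\varepsilon,B\ge0$, choose a unit vector $x$ with $|Px|=1/\kappa$. Set $S=0$ and
$$Z=(\alpha b_0+\kappa\varepsilon e_0)\,x,\qquad\alpha=\frac{\sqrt B+\sqrt{1-\lambda}\,\kappa\varepsilon}{\sqrt\lambda}.$$
The prediction loss is $\varepsilon^2$, the penalty is $B_Z=B$, and $\operatorname{dist}^2(Z,\mathcal Z)=\kappa^2\varepsilon^2+\alpha^2$, which is the right side of (3). ∎
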